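# Sharp Constants for Ellipsoidal Approximation of Sums of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separating two classes with their own ellipsoidal margins leads to the Minkowski sum of two ellipsoids. Czarnecki and Tabor approximate this sum by one ellipsoid within the factor $\sqrt2$. For every pair we find an optimal ellipsoid and the optimal factor in closed form. We also show that an intersection of $m$ explicit ellipsoids achieves the factor $1/\cos\frac{\pi}{2m+2}$, and that no smaller constant is valid for all pairs in all dimensions. On separable data, $m$ independent hard margin SVM runs therefore recover at least the fraction $\cos\frac{\pi}{2m+2}$ of the best two ellipsoids margin.

For sums of $k$ ellipsoids we prove that the best dimension-free factor satisfies $c(k,m)^2-1\sim\gamma_k/(m^{2/(k-1)}-1)$ as $m\to\infty$, uniformly in $k$. The constant $\gamma_k$ is given in terms of the covering density of Euclidean balls and tends to $1$.

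*Keywords:* Minkowski sum, ellipsoid, Banach–Mazur distance, covering, Support Vector Machines

## 1. Introduction

Ellipsoids are a basic tool for describing the spread of data, but they are not closed under addition. This difficulty appears in the Maxi-Min Margin Machine [1], where each class has its own ellipsoid and the margin is measured by their sum. A standard Support Vector Machine (SVM) handles only one ellipsoid at a time.

For a positive definite matrix $S$ let $B_S=\{x:x^TS^{-1}x\le1\}$. The main theorem of Czarnecki and Tabor [2, Theorem 2], on which their 2eSVM classifier rests, states that

$$B_{S_++S_-}\subset B_{S_+}+B_{S_-}\subset\sqrt2\,B_{S_++S_-},\tag{1.1}$$

and that these bounds cannot be improved in general. It does not tell us which ellipsoid is best for a given pair, or how much further ellipsoids can help.

In this paper we answer both questions. Let $c(k,m)$ be the best factor within which every sum of $k$ ellipsoids, in every dimension, can be approximated by an intersection of $m$ arbitrary ellipsoids. Thus (1.1) concerns $c(2,1)$. We obtain the following results.

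- **The optimum for every pair** (Theorem 2). If $a^2\le b^2$ are the extreme eigenvalues of $S_-^{-1}S_+$, with $a,b>0$, then the best factor achievable by one ellipsoid is exactly
$$\sqrt{1+\frac{(b-a)^2}{(a+b+2)(a+b+2ab)}}<\sqrt2 .$$
- **The exact constant for every $m$** (Theorem 2). We have $c(2,m)=1/\cos\frac{\pi}{2m+2}$. We also find the exact dimension-free constant for prescribed $a$ and $b$.
- **The sharp asymptotic constant for any number of summands** (Theorem 3). As $m\to\infty$, uniformly in $k\ge2$,
$$c(k,m)^2=1+(1+o(1))\frac{\gamma_k}{m^{2/(k-1)}-1},$$
where $\gamma_2=\pi^2/4$, $\gamma_3=4\pi/\sqrt{27}$ and $\gamma_k\to1$. In particular $c(k,m)\sim\sqrt{k/(2\log m)}$ when $m\to\infty$ and $\log m=o(k)$.

The ellipsoids we use, with matrices $\sum_iS_i/\lambda_i$, are classical in control theory, where it is known that the whole family intersects to the sum [3, 4]. Halder [5] computes the member of least volume. Chirikjian and Shiffman [6] give volume bounds for sums and describe the John ellipsoid of a sum of two. Our criterion is instead the multiplicative factor of (1.1), and our lower bounds apply to all ellipsoids, including those outside this family.

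Our method is related to covering the probability simplex by divergence balls. Tang [7] studied such covers for the Kullback–Leibler divergence, with the $\chi^2$ divergence as one of the tools. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [8] improved the upper bounds for radii at most a constant. We need the more demanding $\chi^2$ covers, at all radii and with sharp constants. Covering densities enter our formula in the same way as in the work of Schneider and Gruber on approximation by polytopes [9].

The next section explains the idea on an example. Section 3 reduces the problem to a covering problem and solves it for two summands. Section 4 applies the result to SVM, and Section 5 treats many summands. We end with numerical values of the constants and some open questions.

## 2. Geometrical intuition

The support function of $B_S$ is $h_S(w)=\sqrt{w^TSw}$, and support functions add under Minkowski addition. Write $h_\pm=h_{S_\pm}$. Then (1.1) compares $h_++h_-$ with $\sqrt{h_+^2+h_-^2}$. Their ratio is $\sqrt2$ in directions where both classes are equally wide, and close to $1$ where one class dominates. A single ellipsoid has to serve both kinds of directions.

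With two ellipsoids we can divide the work. We always have $(h_++h_-)^2\le\frac43(h_+^2+3h_-^2)$, while $h_+^2+3h_-^2\le(h_++h_-)^2$ whenever $h_-\le h_+$. Exchanging the classes handles the other directions. Hence

$$K\subset B_{S_+}+B_{S_-}\subset\tfrac2{\sqrt3}K,\qquad\text{where }K=B_{S_++3S_-}\cap B_{3S_++S_-}.$$

The only relevant feature of a direction was the proportion in which the summands contribute to the width. For $k$ summands this proportion is a point of a $(k-1)$-dimensional simplex, whatever the dimension of the space. We will see that covering this simplex is the best possible strategy in the worst case.

## 3. Theory

Let $k\ge2$ and let $S_1,\dots,S_k$ be positive definite matrices of the same size. Put $B=B_{S_1}+\dots+B_{S_k}$, with support function $h=\sum_ih_{S_i}$. The Euclidean norm is denoted by $|\cdot|$, and logarithms are natural.

**Geometrical formulation: $(m,c)$-approximation.** Find ellipsoids $\mathcal E_1,\dots,\mathcal E_m$, with arbitrary centres and not necessarily distinct, such that

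$$B\subset\mathcal E_1\cap\dots\cap\mathcal E_m\subset cB.$$

Dividing the ellipsoids by $c$ puts this in the form (1.1). We define $c(k,m)$ as the infimum of those $c$ for which every such $B$, in every dimension, has an $(m,c)$-approximation.

Let $\Delta$ be the set of probability vectors in $\mathbb R^k$, and $\Delta^\circ$ the set of those with positive coordinates. For $p\in\Delta$ and $\lambda\in\Delta^\circ$ put

$$\chi(p,\lambda)=\Big(\sum_i\frac{(p_i-\lambda_i)^2}{\lambda_i}\Big)^{1/2},\qquad D(p,\lambda)=\sum_i\frac{p_i^2}{\lambda_i}=1+\chi(p,\lambda)^2.$$

A finite set $\Lambda\subset\Delta^\circ$ is a *$c$-cover* of $P\subset\Delta$ if every $p\in P$ satisfies $D(p,\lambda)\le c^2$ for some $\lambda\in\Lambda$. Finally, put $S_\lambda=\sum_iS_i/\lambda_i$, and for $w\ne0$ define $q(w)\in\Delta^\circ$ by $q_i(w)=h_{S_i}(w)/h(w)$. Directly from the definitions,

$$h_{S_\lambda}(w)^2=h(w)^2\,D(q(w),\lambda).\tag{3.1}$$

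**Proposition 1.** *If $\Lambda$ is a $c$-cover of $\{q(w):w\ne0\}$, then*

$$h\le\min_{\lambda\in\Lambda}h_{S_\lambda}\le ch,\tag{3.2}$$

*and the ellipsoids $B_{S_\lambda}$, $\lambda\in\Lambda$, form a $(|\Lambda|,c)$-approximation of $B$.*

*Proof.* Formula (3.1) and the inequality $D\ge1$ give (3.2). The support function of an intersection is at most the minimum of the support functions. ∎

We now prove a converse. One cannot simply symmetrize a given family of ellipsoids, since this may enlarge their intersection. We show that the loss disappears when all eigenvalues have high multiplicity.

**Theorem 1.** *Let $F_1\subset F_2\subset\dots$ be nonempty finite subsets of $\Delta^\circ$, and let $P$ be the closure of their union. Let $B_n$ be the sum defined by the block matrices $S_i=\bigoplus_{p\in F_n}p_i^2I_n$. If each $B_n$ has an $(m,c_n)$-approximation and $c_n\to c$, then $P$ has a $c$-cover with at most $m$ elements.*

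*Proof.* Fix $n$, and write vectors as $x=(x_p)_{p\in F_n}$ with $x_p\in\mathbb R^n$. The origin is interior to each approximating ellipsoid, so

$$\mathcal E_j=\{f_j\le1\},\qquad f_j(x)=x^TA_jx+\ell_j^Tx,$$

with $A_j$ positive definite. Since $B_n=-B_n$,

$$x^TA_jx+|\ell_j^Tx|\le1\quad\text{on }B_n.\tag{3.3}$$

Let $\tau_j(p)>0$ be the trace of the $p$-th diagonal block of $A_j$, divided by $n$.

*Step 1: the traces produce weights.* The body $B_n$ is invariant under independent orthogonal transformations of the blocks. Averaging (3.3) over them gives $\sum_p\tau_j(p)|x_p|^2\le1$ on $B_n$.

Let $\mu$ be a probability vector on $F_n$, and choose $w$ with $|w_p|^2=\mu_p\tau_j(p)$. The Cauchy–Schwarz inequality gives $h(w)\le1$. For $\lambda=q(w)$, formula (3.1) yields

$$\sum_p\mu_p\tau_j(p)D(p,\lambda)=h_{S_\lambda}(w)^2=h(w)^2\le1.$$

The left side is continuous, convex in $\lambda\in\Delta^\circ$, and linear in $\mu$, which ranges over a compact convex set. By the minimax theorem, $\inf_\lambda\max_p\tau_j(p)D(p,\lambda)\le1$. The infimum is attained, because $D(p,\lambda)\to\infty$ as $\lambda$ approaches the boundary of $\Delta$. Thus there is $\lambda^j\in\Delta^\circ$ with

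$$\tau_j(p)\le1/D(p,\lambda^j)\quad\text{for all }p\in F_n.\tag{3.4}$$

*Step 2: in each block some trace is large.* Fix $p\in F_n$. The section of $B_n$ by the $p$-th block is the unit ball. Indeed, it contains the sum of the balls of radii $p_i$, and $h(w)=|w|$ on this block. By (3.3), the corresponding block of $A_j$ has operator norm at most $1$, and that of $\ell_j$ has length at most $1$.

For a unit vector $x$ in this block, $c_nx$ lies on the boundary of $c_nB_n$. It is therefore not interior to $\bigcap_j\mathcal E_j$, so $\max_jf_j(c_nx)\ge1$.

Now let $x$ have independent, equiprobable coordinates $\pm n^{-1/2}$ in this block. Then $f_j(c_nx)$ has mean $c_n^2\tau_j(p)$ and variance at most $(2c_n^4+c_n^2)/n\le3c_n^4/n$. Hence some $x$ satisfies

$$\sum_j\big(f_j(c_nx)-c_n^2\tau_j(p)\big)^2\le3mc_n^4/n.$$

Together with (3.4) this gives

$$\max_j\,1/D(p,\lambda^j)\ge c_n^{-2}-\sqrt{3m/n}\quad\text{for all }p\in F_n.$$

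*Step 3: passage to the limit.* Choose a subsequence of $n$ along which each $\lambda^j$ converges in $\Delta$. For $p\in\Delta^\circ$, the function $1/D(p,\cdot)$ extends continuously by zero to the boundary. So the limits that lie in $\Delta^\circ$ form a $c$-cover of $\bigcup_nF_n$, and by continuity of $P$. ∎

**Remark 1.** Let $M(k,c)$ be the least size of a $c$-cover of $\Delta$. Proposition 1 and Theorem 1 with $P=\Delta$ give

$$c(k,m)\le c\iff M(k,c)\le m.\tag{3.5}$$

Thus $c(k,m)$ is attained, by weights that depend neither on the matrices nor on the dimension. It exceeds $1$, because $\Delta$ has no $1$-cover. The uniform vector alone is a $\sqrt k$-cover of $\Delta$.

For two summands a change of variable makes all the covering sets intervals of one length. Put $p_t=(\frac{1+t}2,\frac{1-t}2)$.

**Lemma 1.** *For $t\in[-1,1]$, $\alpha\in(0,\pi)$ and $\varphi\in[0,\pi/2)$,*

$$D(p_t,p_{\cos\alpha})\le1/\cos^2\varphi\iff|\arccos(t\cos\varphi)-\alpha|\le\varphi.$$

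*Proof.* We have

$$D(p_t,p_{\cos\alpha})=1+\frac{(t-\cos\alpha)^2}{\sin^2\alpha}.\tag{3.6}$$

So the first condition reads $|t-\cos\alpha|\le\tan\varphi\sin\alpha$. With $\psi=\arccos(t\cos\varphi)$ it becomes $\cos(\alpha+\varphi)\le\cos\psi\le\cos(\alpha-\varphi)$, that is,

$$|\alpha-\varphi|\le\psi\le\min\{\alpha+\varphi,\ 2\pi-\alpha-\varphi\}.$$

Since $\psi\in[\varphi,\pi-\varphi]$, the bounds $\psi\ge\varphi-\alpha$ and $\psi\le2\pi-\alpha-\varphi$ hold automatically. ∎

We can now state our improvement of (1.1).

**Theorem 2.** *Let $S_+,S_-$ be positive definite, $B=B_{S_+}+B_{S_-}$ and $m\ge1$. Let $a^2\le b^2$ be the extreme eigenvalues of $S_-^{-1}S_+$, with $a,b>0$. Put*

$$u=\frac{a-1}{a+1},\qquad v=\frac{b-1}{b+1},\qquad Q(\alpha)=\frac{S_+}{\cos^2(\alpha/2)}+\frac{S_-}{\sin^2(\alpha/2)}.$$

*(i) The ellipsoids with matrices $Q(\frac{j\pi}{m+1})$, $j=1,\dots,m$, approximate $B$ with the factor $1/\cos\frac\pi{2m+2}$. Moreover,*

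$$c(2,m)=1/\cos\tfrac\pi{2m+2}.$$

*(ii) The equation*

$$\arccos(u\cos\varphi)-\arccos(v\cos\varphi)=2m\varphi$$

*has a unique root $\varphi\in[0,\frac\pi{2m+2})$. The ellipsoids with matrices $Q(\alpha_j)$, where $\alpha_j=\arccos(v\cos\varphi)+(2j-1)\varphi$ for $j=1,\dots,m$, approximate $B$ with the factor $1/\cos\varphi$. No smaller factor is achievable with $m$ ellipsoids for all pairs, in all dimensions, having these values of $a$ and $b$.*

*(iii) For $m=1$ the factor in (ii) is optimal for every individual pair. In other words, it is the Banach–Mazur distance from $B$ to the Euclidean ball. This factor $c$ and the matrix $Q=Q(\alpha_1)$ are given by*

$$c^2=1+\frac{(b-a)^2}{(a+b+2)(a+b+2ab)},\qquad Q=2(1+a)(1+b)\Big(\frac{S_+}{a+b+2ab}+\frac{S_-}{a+b+2}\Big).$$

*Proof.* We begin with (ii). The ratio $h_+/h_-$ takes values in $[a,b]$, so $q(w)$ lies in the segment $P=\{p_t:u\le t\le v\}$. Also, $Q(\alpha)=S_\lambda$ for $\lambda=p_{\cos\alpha}$. Put

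$$G(\varphi)=\arccos(u\cos\varphi)-\arccos(v\cos\varphi)-2m\varphi.$$

For $|t|<1$, the derivative of $\arccos(t\cos\varphi)$ in $\varphi$ has modulus $|t|\sin\varphi/\sqrt{1-t^2\cos^2\varphi}<1$. Hence $G$ is strictly decreasing on $[0,\pi/2)$. Since $G(0)\ge0$ and $G(\varphi)<\pi-(2m+2)\varphi$, it has a unique root, which lies in the stated range.

By Lemma 1, a $(1/\cos\varphi)$-cover of $P$ corresponds to a covering of

$$[\arccos(v\cos\varphi),\ \arccos(u\cos\varphi)]$$

by intervals of length $2\varphi$ centred in $(0,\pi)$. At the root, the centres $\alpha_j$ give such a covering, and Proposition 1 applies. For smaller $\varphi$ we have $G(\varphi)>0$, so $m$ intervals do not suffice. Optimality now follows from Theorem 1, applied to sets $F_n$ that contain both endpoints of $P$ and have dense union in $P$.

For (i), repeat the covering argument with $u=-1$ and $v=1$, so that $P=\Delta$. Now $G(\varphi)=\pi-(2m+2)\varphi$, and at its root $\alpha_j=j\pi/(m+1)$. Apply (3.5).

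For (iii), write $\alpha=\alpha_1$. Then $v\cos\varphi=\cos(\alpha-\varphi)$ and $u\cos\varphi=\cos(\alpha+\varphi)$. Therefore $\cos\alpha=(u+v)/2$ and $\tan\varphi\sin\alpha=(v-u)/2$. The weight vector is

$$\lambda=\frac{p_u+p_v}2=\frac{(a+b+2ab,\ a+b+2)}{2(1+a)(1+b)},$$

and (3.6) gives $D(p_u,\lambda)=D(p_v,\lambda)=c^2$. Both formulas follow.

It remains to prove optimality for the given pair, and we may assume $a<b$. Let $w_a,w_b$ be eigenvectors of $S_-^{-1}S_+$ for $a^2,b^2$, scaled so that $h(w_a)=h(w_b)=1$. They are orthogonal with respect to both forms $S_+$ and $S_-$. Put

$$z_\pm=\sqrt s\,w_a\pm\sqrt{1-s}\,w_b.$$

As $s$ runs from $0$ to $1$, the point $q(z_+)=q(z_-)$ moves from $p_v$ to $p_u$. Choose $s$ for which it equals $\lambda$. By (3.1),

$$h(z_\pm)^2=h_Q(z_\pm)^2=s\,h_Q(w_a)^2+(1-s)h_Q(w_b)^2=c^2.$$

Suppose that $B\subset\mathcal E\subset c'B$ for an ellipsoid $\mathcal E$. The centred ellipsoid $B_R=\frac12(\mathcal E-\mathcal E)$ satisfies the same inclusions. Hence

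$$c^2\le\tfrac12\big(h_R(z_+)^2+h_R(z_-)^2\big)=s\,h_R(w_a)^2+(1-s)h_R(w_b)^2\le c'^2.\qquad∎$$

**Example 1.** Let $S_-=I_2$ and $S_+=\mathrm{diag}(1,b^2)$, with $b\to\infty$. The ratio $(h_++h_-)/h_{S_++S_-}$ equals $\sqrt2$ on the first axis and tends to $1$ on the second. So the ellipsoid of (1.1) needs a factor tending to $\sqrt2$, however it is scaled. The optimal factor tends to $2/\sqrt3$.

## 4. Multiple Ellipsoids SVM formulation

Let $X_+,X_-$ be nonempty finite sets with disjoint convex hulls. Put

$$g(w)=\min_{x\in X_+}\langle w,x\rangle-\max_{x\in X_-}\langle w,x\rangle,\qquad r(w)=\frac{g(w)}{h_+(w)+h_-(w)}.$$

When positive, $r(w)$ is the largest $r$ for which a hyperplane normal to $w$ weakly separates $X_++rB_{S_+}$ from $X_-+rB_{S_-}$. The hard margin Maxi-Min Margin Machine finds $r^*=\max_{w\ne0}r(w)$. A hard margin SVM run on the data transformed by $Q^{-1/2}$ maximizes $g/h_Q$, once its normal is written in the original coordinates.

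**Algorithm 1.**

1. Form the matrices $Q_1,\dots,Q_m$ of Theorem 2(i) or (ii).
2. For each $j$ independently, use an SVM to find $w_j$ maximizing $g/h_{Q_j}$.
3. Return the normal $w=w_j$ with the largest $r(w_j)$, and the threshold $\max_{x\in X_-}\langle w,x\rangle+r(w)h_-(w)$.

The choice of threshold is the boundary shift of [2].

**Proposition 2.** *Algorithm 1 returns $w$ with $r(w)\ge r^*/c$, where $c\le1/\cos\frac\pi{2m+2}$ is the corresponding factor in Theorem 2.*

*Proof.* Let $r(w^*)=r^*$. The matrices come from a $c$-cover, so by (3.2) some $j$ satisfies $h_{Q_j}(w^*)\le ch(w^*)$. Then

$$r(w_j)\ge\frac{g(w_j)}{h_{Q_j}(w_j)}\ge\frac{g(w^*)}{h_{Q_j}(w^*)}\ge\frac{r^*}c.\qquad∎$$

**Remark 2.** Even the single run with $S_0=S_++S_-$ does better than (1.1) suggests. Its normal is $w=S_0^{-1}z$, where $z$ minimizes $z^TS_0^{-1}z$ on $\operatorname{conv}X_+-\operatorname{conv}X_-$. Thus $g(w)=\langle w,z\rangle=h_+(w)^2+h_-(w)^2$. Let $H$ and $tH$ be the larger and the smaller of the numbers $h_\pm(w)$. Since $z=S_+w+S_-w\in HB$, we have $g\le Hh$, and so $r^*\le H$. Consequently

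$$\frac{r(w)}{r^*}\ge\frac{1+t^2}{1+t}\ge2\sqrt2-2.$$

## 5. Scalability

We now determine how the optimal constant depends on the number of summands. For $c>1$ put

$$\delta=\sqrt{c^2-1},\qquad L=L(k,c)=\frac{k-1}2\log\frac{c^2}{c^2-1},\qquad\kappa_k=\sqrt\pi\,\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)}.$$

The letter $C$ denotes absolute constants, which may change from line to line. We start with a lower bound. Its proof uses a measure that gives the same mass to the region served by each weight vector.

**Proposition 3.** *For all $k\ge2$ and $c>1$ we have $M(k,c)\ge e^{L-1/2}$.*

*Proof.* On $[0,\infty)$ let $\nu_0$ be the unit mass at $0$, and let $d\nu_n=\frac{y^{n-1}}{n!\,(n-1)!}\,dy$ for $n\ge1$. For all $n\ge0$ and $t>0$,

$$\int e^{-y/t}\,d\nu_n=\frac{t^n}{n!},\qquad\int e^{-\sqrt y}\,d\nu_n=\binom{2n}n.$$

Fix $N\ge1$, and on $[0,\infty)^k$ define

$$\nu=\sum_{n_1+\dots+n_k=N}\nu_{n_1}\otimes\dots\otimes\nu_{n_k}.$$

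This measure satisfies $\nu(tA)=t^N\nu(A)$. So if $\Phi\ge0$ is homogeneous of degree $s>0$, then $\int e^{-\Phi}d\nu=\Gamma(1+N/s)\,\nu\{\Phi\le1\}$. With $s=1$, the multinomial theorem gives

$$\nu\Big\{\sum_iy_i/\lambda_i\le1\Big\}=\frac1{(N!)^2}\quad\text{for every }\lambda\in\Delta^\circ.$$

With $s=1/2$, the expansion $\sum_n\binom{2n}nz^n=(1-4z)^{-1/2}$ gives

$$\nu\Big\{\sum_i\sqrt{y_i}\le1\Big\}=\frac{[z^N](1-4z)^{-k/2}}{(2N)!}=\frac1{(N!)^2}\prod_{l=0}^{N-1}\frac{k+2l}{1+2l}.$$

Let $\Lambda$ be a $c$-cover of $\Delta$. Taking $p_i$ proportional to $\sqrt{y_i}$ shows that the last set lies in the union of the sets $\{\sum_iy_i/\lambda_i\le c^2\}$, $\lambda\in\Lambda$. Comparing measures, we obtain

$$M(k,c)\ge\prod_{l=0}^{N-1}\frac{k+2l}{c^2(1+2l)},$$

which also holds trivially for $N=0$.

Let $f(t)=\max\{0,\log\frac{k-1+t}{c^2t}\}$ for $t>0$. This function is convex and nonincreasing, and it vanishes for $t\ge(k-1)/\delta^2$. Direct integration gives $\int_0^\infty f=2L$. The best choice of $N$ yields $\log M(k,c)\ge\sum_{l\ge0}f(1+2l)$.

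On $(0,1]$ we have $f(t)\le f(1)-\log t$, so $\int_0^1f\le f(1)+1$. By convexity, $\int_1^\infty f\le f(1)+2\sum_{l\ge1}f(1+2l)$. Adding these bounds gives $2L\le1+2\log M(k,c)$. ∎

For the upper bound we use random weights that serve all points of the simplex equally well. Squares and square roots of vectors are taken coordinatewise. The identity in the next lemma is a consequence of the classical $\frac12$-stability of the Lévy law; see [10] for related identities.

**Lemma 2.** *Let $U$ be uniform on the unit sphere of $\mathbb R^k$. For every $p\in\Delta$, the variable $D(p,U^2)$ has the same law as $1/U_1^2$. In particular $\sigma(c)=\Pr(D(p,U^2)\le c^2)$ does not depend on $p$, and*

$$\sigma(c)\ge\frac{e^{-L}}{\sqrt{\pi(1+k/(2c^2))}}.$$

*Proof.* Write a standard Gaussian vector as $\xi=RU$, with $R=|\xi|$ independent of $U$. The standard integral $\mathbb E\exp(-s^2/(2\xi_1^2))=e^{-s}$, valid for $s\ge0$, gives

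$$\mathbb E\exp\Big(-\frac{s^2}2\sum_i\frac{p_i^2}{\xi_i^2}\Big)=\prod_ie^{-sp_i}=e^{-s}.$$

Thus $R^{-2}D(p,U^2)$ and $R^{-2}U_1^{-2}$ have the same law. Take logarithms and then characteristic functions. The common factor $\mathbb ER^{-2it}=2^{-it}\Gamma(\frac k2-it)/\Gamma(\frac k2)$ never vanishes, so it can be cancelled. This proves the first claim.

Put $\beta=(k-1)/2$ and $x=c^{-2}$. The density of $U_1^2$ is $\kappa_k^{-1}\beta t^{-1/2}(1-t)^{\beta-1}$. Substituting $t=x+(1-x)s$ and using Jensen's inequality, we get

$$\sigma(c)=\frac{(1-x)^\beta}{\kappa_k}\int_0^1\frac{\beta(1-s)^{\beta-1}}{\sqrt{x+(1-x)s}}\,ds\ge\frac{e^{-L}}{\kappa_k}\Big(x+\frac1{\beta+1}\Big)^{-1/2}.$$

Finally, log-convexity of $\Gamma$ gives $\kappa_k\le\sqrt{\pi k/2}$. ∎

We turn this into a cover by a theorem of Lovász [11], whose use in geometric covering problems follows Naszódi [12]. The theorem concerns subsets of a finite set, each of size at most $n$, carrying nonnegative weights of total $W$. If every point receives weight at least $1$, then at most $(1+\log n)W$ of the subsets suffice to cover the set.

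**Proposition 4.** *Let $1<c\le\sqrt k$ and $\emptyset\ne P\subset\Delta$. Let $\omega$ be the probability that $(|U_1|,\dots,|U_k|)$ lies within distance $\delta$ of $\{\sqrt p:p\in P\}$. Then $P$ has a $c$-cover of size at most*

$$C\,\omega\,k\log k\,\sqrt{1+k/c^2}\;e^L.$$

*Proof.* First note that

$$\chi(p,\lambda)^2=\sum_i(\sqrt{p_i}-\sqrt{\lambda_i})^2\big(1+\sqrt{p_i/\lambda_i}\big)^2\ge|\sqrt p-\sqrt\lambda|^2.\tag{5.1}$$

Put $\delta_0=\frac k{k+1}\delta$, $c_0=\sqrt{1+\delta_0^2}$ and $\eta=\delta_0/(6k^{5/2})$. Choose a maximal set $\mathcal N\subset P$ whose square roots have mutual distances greater than $\eta$. Consider the random set

$$\mathcal T=\{p'\in\mathcal N:\chi(p',U^2)\le\delta_0\}.$$

Each point of $\mathcal N$ belongs to $\mathcal T$ with probability $\sigma(c_0)$. By (5.1), $\mathcal T$ is nonempty with probability at most $\omega$. By (5.1) and a comparison of volumes of balls in $\mathbb R^k$,

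$$|\mathcal T|\le(1+2\delta_0/\eta)^k\le(13k^{5/2})^k.$$

Weight each nonempty value of $\mathcal T$ by its probability divided by $\sigma(c_0)$. Lovász's theorem gives a $c_0$-cover $\Lambda$ of $\mathcal N$ with $|\Lambda|\le C\omega k\log k/\sigma(c_0)$. Since $L(k,c_0)\le L+1$ and $c_0\ge2c/3$, Lemma 2 shows that $\Lambda$ has the required size.

To cover all of $P$, we move the weights away from the boundary. Replace each $\lambda\in\Lambda$ by

$$\tilde\lambda=(1-s)\lambda+s(\tfrac1k,\dots,\tfrac1k),\qquad s=\delta_0^2/k^2<1.$$

Given $p\in P$, choose $p'\in\mathcal N$ with $|\sqrt p-\sqrt{p'}|\le\eta$, and $\lambda\in\Lambda$ with $\chi(p',\lambda)\le\delta_0$. Convexity of $\chi^2$ in its second argument gives $\chi(p',\tilde\lambda)^2\le\delta_0^2+sk$. Hence $\chi(p',\tilde\lambda)\le\delta_0(1+\frac1{2k})$.

As $\tilde\lambda_i\ge\delta_0^2/k^3$, we have

$$\frac{p'_i}{\tilde\lambda_i}\le1+\frac{\chi(p',\tilde\lambda)}{\tilde\lambda_i^{1/2}}\le1+\tfrac54k^{3/2}\le k^3,\qquad\frac{\sqrt{p_i}+\sqrt{p'_i}}{\tilde\lambda_i^{1/2}}\le\frac{2\sqrt{p'_i}+\eta}{\tilde\lambda_i^{1/2}}\le3k^{3/2}.$$

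The triangle inequality for the norm $(\sum_ix_i^2/\tilde\lambda_i)^{1/2}$ now gives

$$\chi(p,\tilde\lambda)\le\delta_0\big(1+\tfrac1{2k}\big)+3k^{3/2}\eta=\delta.\qquad∎$$

Let $\vartheta_n$ be the least density of a covering of $\mathbb R^n$ by equal balls. Thus $\vartheta_1=1$ and $\vartheta_2=2\pi/\sqrt{27}$. We use the standard asymptotic formula for coverings of Riemannian manifolds [9] in the following case. If a Jordan measurable set occupies a fraction $\mu>0$ of the unit sphere of $\mathbb R^k$, then the least number of caps of geodesic radius $\rho$ that cover it is

$$(1+o(1))\,2\vartheta_{k-1}\kappa_k\,\mu\,\rho^{-(k-1)}\quad\text{as }\rho\to0.\tag{5.2}$$

Here $2\kappa_k$ is the area of the sphere divided by the volume of the unit ball of $\mathbb R^{k-1}$.

**Theorem 3.** *(i) For all $k\ge2$ and $c>1$, the least number $M(k,c)$ of ellipsoids sufficient to approximate every sum of $k$ ellipsoids, in every dimension, with the factor $c$ satisfies*

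$$e^{-1/2}\le M(k,c)\,(1-c^{-2})^{(k-1)/2}\le C\min\{k,1+L\}^3.$$

*(ii) Let $\gamma_k=(\vartheta_{k-1}\kappa_k)^{2/(k-1)}$. Then $\gamma_k\to1$ as $k\to\infty$. As $m\to\infty$, uniformly in $k\ge2$,*

$$c(k,m)^2-1=(1+o(1))\frac{\gamma_k}{m^{2/(k-1)}-1}.$$

*Proof.* (i) The two descriptions of $M(k,c)$ agree by (3.5), and the lower bound is Proposition 3. Put $T=1+L$ and note that $L\ge(k-1)/(2c^2)$. Proposition 4, together with $M(k,c)=1$ for $c\ge\sqrt k$, gives

$$M(k,c)\le Ck\log k\,\sqrt{\min\{k,T\}}\;e^L.\tag{5.3}$$

This proves the upper bound when $k-1<4T^2$.

Otherwise put $n=\lfloor(k-1)/(4T^2)\rfloor$, $k'=\lceil k/n\rceil$ and $c'=c/\sqrt n$. Then

$$1\le k'-1\le\frac{k-1}n\le8T^2,\qquad y:=\frac1{c'^2}\le\frac1{2T}.$$

Split the indices into $k'$ nonempty groups of size at most $n$. Given a weight vector $\bar\lambda$ on the groups, let $\lambda$ spread each weight equally within its group. If $\bar p$ lists the group sums of $p$, then $D(p,\lambda)\le nD(\bar p,\bar\lambda)$. Therefore $M(k,c)\le M(k',c')$.

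Since $-\log(1-y)\le y(1+y)$ for $0\le y\le\frac12$,

$$L(k',c')\le\frac{k-1}{2c^2}(1+y)\le L+\tfrac12.$$

Applying (5.3) to $(k',c')$ gives $M(k,c)\le CT^3e^L$, as required.

(ii) We first fix $k$ and show that

$$M(k,c)\sim\vartheta_{k-1}\kappa_k\,\delta^{-(k-1)}\quad\text{as }\delta\to0.\tag{5.4}$$

Fix a small $\varepsilon>0$ and let $P_\varepsilon=\{p\in\Delta:\min_i\sqrt{p_i}\ge\varepsilon\}$. If $p\in P_\varepsilon$ and $|\sqrt p-\sqrt\lambda|\le\delta$, then each factor $1+\sqrt{p_i/\lambda_i}$ in (5.1) is $2+o(1)$, uniformly as $\delta\to0$.

So for $p\in P_\varepsilon$, the condition $\chi(p,\lambda)\le\delta$ forces the geodesic distance between $\sqrt p$ and $\sqrt\lambda$ to be at most $(1+o(1))\delta/2$. Conversely, any point of the sphere within geodesic distance $(1-o(1))\delta/2$ of $\sqrt p$ equals $\sqrt\lambda$ for some $\lambda\in\Delta^\circ$ with $\chi(p,\lambda)\le\delta$. By (5.2), the least size of a $c$-cover of $P_\varepsilon$ is asymptotic to

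$$2^k\mu_\varepsilon\,\vartheta_{k-1}\kappa_k\,\delta^{-(k-1)},$$

where $\mu_\varepsilon$ is the fraction of the sphere occupied by the square roots of the points of $P_\varepsilon$.

By Proposition 4, for $\delta\le\varepsilon$ the set $\Delta\setminus P_\varepsilon$ needs at most

$$C_k\Pr\big(\min_i|U_i|\le2\varepsilon\big)\,\delta^{-(k-1)}$$

further weight vectors, where $C_k$ depends only on $k$. As $\varepsilon\to0$, this probability tends to $0$ and $\mu_\varepsilon\to2^{-k}$. This proves (5.4). Comparing (5.4) with (i) gives $e^{-1/2}\le\vartheta_{k-1}\kappa_k\le Ck^3$, so $\gamma_k\to1$.

To prove the uniform formula, it suffices to consider sequences with $m\to\infty$ along which $k$ is constant or tends to infinity. For constant $k$, (3.5) and (5.4) give $c(k,m)^2-1\sim\gamma_km^{-2/(k-1)}$, which is the claim.

Now let $k\to\infty$, and take $c=c(k,m)$. By (3.5), $M(k,c)\le m<M(k,c')$ whenever $1<c'<c$. Applying (i) and letting $c'\to c$ gives

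$$L-\tfrac12\le\log m\le L+\log C+3\log\min\{k,1+L\}.$$

Hence $|L-\log m|=o(\min\{k,\log m\})$. The derivative of $t\mapsto\log(e^{2t/(k-1)}-1)$ lies between $0$ and $\frac2{k-1}+\frac1t$. Therefore

$$\frac1{c^2-1}=e^{2L/(k-1)}-1=(1+o(1))\big(m^{2/(k-1)}-1\big).$$

Since $\gamma_k\to1$, the proof is complete. ∎

## 6. Evaluation

The values below come from the formulas above; we report no experiments. Table 1 shows that a few ellipsoids remove most of the worst-case loss in (1.1).

**Table 1.** Optimal dimension-free factors, and lower bounds on $r(w)/r^*$ for Algorithm 1 with the matrices of Theorem 2(i). The bound for $m=1$ uses Remark 2.

| $m$ | 1 | 2 | 3 | 5 | 11 |
|---|---|---|---|---|---|
| $c(2,m)$ | 1.4142 | 1.1547 | 1.0824 | 1.0353 | 1.0086 |
| margin fraction | 0.828 | 0.866 | 0.923 | 0.965 | 0.991 |

Table 2 compares single ellipsoids. After the best rescaling, the factor achieved by $S_++S_-$ is the ratio of the maximum to the minimum of $(1+t)/\sqrt{1+t^2}$ on $[a,b]$. By Theorem 2(iii), this choice is optimal when $ab=1$.

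**Table 2.** Factors achieved by one ellipsoid.

| $(a,b)$ | $(0.1,10)$ | $(1,3)$ | $(1,10)$ | $(1,b)$, $b\to\infty$ |
|---|---|---|---|---|
| $S_++S_-$ | 1.292 | 1.118 | 1.292 | 1.414 |
| optimal | 1.292 | 1.033 | 1.096 | 1.155 |

## 7. Conclusions

We replaced the factor $\sqrt2$ in (1.1) by the exact optimum for each pair, and by the exact dimension-free constant for each number of approximating ellipsoids. For any number of summands we found the leading term of the optimal error as $m\to\infty$, uniformly in $k$. The worst-case constants are attained by fixed weighted sums of the given matrices, even though all ellipsoids were allowed to compete.

Several questions remain.

1. For $m\ge2$ our lower bounds use spaces of growing dimension. What are the optimal factors in a prescribed dimension?
2. For $k\ge3$ our weights come from existence arguments. Can explicit weights attain the asymptotics of Theorem 3?
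3. Proposition 2 concerns hard margins, and we do not claim that its constant is optimal. What is the best guarantee for $m$ independent SVM runs, and does it extend to soft margins?
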